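# The Entropy Criterion Sorts: Query Bounds for Active Preference Learning with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Active preference learners commonly request the comparison with the largest expected entropy gain. We show that, given exact answers, this greedy rule finds the ranking of $n$ instances with confidence $1-\varepsilon$ in $O(n\log(n/\varepsilon))$ expected queries, under every Gaussian process prior. For arbitrary priors and randomly flipped answers, the bound grows by at most $O(n\log n\log\log\log n)$ at any fixed noise level. We also construct priors on which the rule needs $\Omega(n\min\{n,\log(n/\varepsilon)\})$ queries although $2n$ suffice.

## 1 Introduction

Pairwise preferences are expensive to collect, so a learner should choose them with care. Chu and Ghahramani (2005) place a Gaussian process prior on latent utilities and query the pair with the largest expected entropy gain, following MacKay (1992). Rules of this kind have become standard (Houlsby et al., 2011; Maystre and Grossglauser, 2017). Run for long enough, such a rule is a sorting algorithm. How many comparisons does it make?

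For the uniform prior on rankings and exact answers, this is settled by Kahn and Saks (1984). Until the ranking is known, some pair has each order with probability at least $3/11$. Every greedy query then gains a constant amount of information, and $O(n\log n)$ queries suffice. A kernel destroys this property. Take $f_i=i\xi+\eta\zeta_i$ with independent standard normal $\xi,\zeta_i$ and small $\eta$. After one answer, every remaining comparison is almost certain.

General analyses of greedy decision trees lose a factor that depends on the number of hypotheses or on their smallest probability (Dasgupta, 2004). Li et al. (2020) bound the ratio to the optimal cost OPT by
$$12\,\frac{\log(1/p_{\min})}{\log \mathrm{OPT}}+\ln\frac{p_{\max}}{p_{\min}} .$$
For a prior supported on all $n!$ rankings, this gives nothing below order $n^2$. Purpose-built algorithms do much better, both for general priors (Fredman, 1976; Moran and Yehudayoff, 2016) and for noisy answers (Feige et al., 1994; Gu and Xu, 2023), but they are not the greedy rule. We know of no earlier subquadratic bound for the rule under general Gaussian priors, or under noise.

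This paper proves near-linear bounds that do not require balanced pairs to exist. When no pair is balanced, the pairwise majorities form a ranking. We show that this ranking is rarely revised, although each greedy query has a definite chance of causing a revision. Throughout, we analyse the criterion under the exact posterior, which Chu and Ghahramani approximate by expectation propagation.

## 2 Pairwise Preferences

Logarithms are to base 2, $h$ is the binary entropy, and $C$ denotes absolute constants. We assume $n\ge16$ and $0<\varepsilon\le1/2$, and put $\ell=1+\ln n$.

### 2.1 Prior

The instances $1,\dots,n$ have latent values $f=(f_1,\dots,f_n)$, drawn from a known prior and almost surely distinct. We write $a\succ b$ if $f_a>f_b$, and let $\pi$ be the ranking by decreasing value. A Gaussian process prior makes the law of $f$ log-concave, whatever its mean and kernel. This includes the semi-supervised prior of Chu and Ghahramani, whose precision matrix contains a graph Laplacian.

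### 2.2 Likelihood and Posterior

A query names a pair and may be repeated. Each answer is independently correct with probability $(1+\gamma)/2$, where $0<\gamma\le1$ is known. The case $\gamma=1$ is the noiseless limit of the probit likelihood.

Let $P_t$ be the posterior after $t$ answers, and $H_t$ the entropy of $\pi$ under $P_t$. The *uncertainty* of a pair, and its maximum, are
$$u_t(a,b)=\min\{P_t(a\succ b),P_t(b\succ a)\},\qquad U_t=\max_{a\ne b}u_t(a,b).$$

## 3 Active Learning

The expected entropy gain of a query is the mutual information between its answer and $f$, or equivalently $\pi$. For a pair of uncertainty $u$ it equals
$$g(u)=h\Big(\frac{1-\gamma}2+\gamma u\Big)-h\Big(\frac{1-\gamma}2\Big)\ \ge\ \gamma^2u. \tag{1}$$
The inequality holds because $h(p)+2p^2$ is concave, which gives $g(u)\ge2\gamma^2u(1-u)$.

Since $g$ increases strictly on $[0,1/2]$, the *greedy rule* asks a pair of uncertainty $U_t$. Ties may be broken by any function of the history. The cost of the rule is
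$$T_\varepsilon=\min\{t:\text{ some ranking has } P_t\text{-probability at least }1-\varepsilon\}.$$
Expectations are over the prior and the noise.

**Theorem 1.** *Let $\gamma=1$. For every log-concave prior, and in particular every Gaussian process prior,*
$$\mathbb E\,T_\varepsilon\le Cn\log(n/\varepsilon).$$

**Theorem 2.** *For every prior and every $\gamma\in(0,1]$,*
$$\mathbb E\,T_\varepsilon\le \frac{Cn}{\gamma^2}\Big(\log n\,\log\log\log n+\log\frac1\varepsilon\Big).$$

**Theorem 3.** *Let $\gamma=1$ and $n\ge128$. For every $\varepsilon$ there is a prior under which insertion sort always finishes within $2n$ comparisons, while*
$$\mathbb E\,T_\varepsilon\ge \frac n{128}\min\{n,\log(n/\varepsilon)\}.$$

Independent standard normal values give a uniform ranking, and an answer carries at most $g(1/2)\le\gamma^2$ bits. By Fano's inequality, every strategy then needs at least $((1-\varepsilon)\log n!-1)/\gamma^2$ expected queries. So for $\varepsilon\ge n^{-O(1)}$, Theorem 1 is optimal among all strategies up to a constant, and Theorem 2 is optimal up to $O(\log\log\log n)$.

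Theorem 3 shows that the term $n\log(1/\varepsilon)$ in Theorem 2 is needed even without noise. It also shows that, at constant $\varepsilon$, the rule can lose a factor of order $\log n$ against the best strategy for a given prior.

## 4 Upper Bounds

### 4.1 Calm Times

Let the rule run forever. The process $H_t+\sum_{s<t}g(U_s)$ is a martingale and $H_t\ge0$. Hence, for every almost surely finite stopping time $\tau$ and $0<\delta\le1/2$,
$$\mathbb E\,\#\{t\ge\tau:U_t>\delta\}\le \mathbb E H_\tau/g(\delta). \tag{2}$$
This is the usual entropy argument for balanced queries (see Li et al., 2020).

Fix $0<\delta\le1/4$, and call $t$ a *$\delta$-calm* time if $U_t\le\delta$. By (2), almost surely all but finitely many times are $\delta$-calm. List them as $\tau_0<\tau_1<\cdots$.

At time $\tau_k$, give each pair its more probable order. There is no directed triangle, since its three relations would hold together with probability at least $1-3\delta>0$. We therefore obtain a ranking $\sigma_k$, the *majority ranking*. A union bound over its adjacent pairs gives $P_{\tau_k}(\pi\ne\sigma_k)\le n\delta$. Taking $\delta=\varepsilon/n$ shows that
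$$T_\varepsilon\le\#\{t:U_t>\varepsilon/n\}. \tag{3}$$

**Lemma 1.** *Conditionally on the history up to $\tau_k$, the following hold.*

*(a) If $a$ precedes $b$ in $\sigma_k$, then $b$ precedes $a$ in some later $\sigma_j$ with probability at most $2\delta$.*

*(b) Suppose $U_{\tau_k}\ge\delta/(1+\gamma)$. Then the pair asked at time $\tau_k$ has opposite orders in $\sigma_k$ and $\sigma_{k+1}$ with probability at least $\gamma\delta/4$. Moreover, $H_{\tau_k}-H_{\tau_{k+1}}$ has expectation at least $\gamma\delta\log(1/\delta)/12$.*

*Proof.* (a) The nonnegative martingale $P_s(b\succ a)$, $s\ge\tau_k$, starts at a value at most $\delta$ and would have to reach $1-\delta$. By the maximal inequality, this has probability at most $\delta/(1-\delta)\le 2\delta$.

(b) Write $t=\tau_k$ and $u=U_t$. Let $A$ be the event that the queried pair has its less probable order, and $B$ the event that the answer asserts that order. Put $p=P_{\tau_{k+1}}(A)$. Either $p\le\delta$, or $p\ge1-\delta$ and the majority order has been reversed. The reversal probability $r$ therefore satisfies
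$$r\ \ge\ \mathbb E_t[(p-\delta)1_B]=P_t(A\cap B)-\delta P_t(B),$$
where the equality holds because $B$ is known at time $\tau_{k+1}$. Using $\delta/(1+\gamma)\le u\le\delta$, we get
$$r\ \ge\ \frac{u(1+\gamma)}2-\delta\Big(\frac{1-\gamma}2+\gamma u\Big)\ \ge\ \gamma\delta\Big(\frac12-\delta\Big)\ \ge\ \frac{\gamma\delta}4 .$$

The expected entropy drop is the information that the intervening answers give about $\pi$. It is at least the information they give about $1_A$. In terms of the binary relative entropy, the latter is
$$\mathbb E_t\,\mathrm{kl}(p\,\|\,u)\ \ge\ r\,\mathrm{kl}(1-\delta\,\|\,\delta)=r(1-2\delta)\log\frac{1-\delta}\delta\ \ge\ \frac r3\log\frac1\delta .$$
The last step uses $1-\delta\ge\delta^{1/3}$. ∎

Define the number of queries in a band of uncertainty, and the number of revisions, by
$$N(\delta)=\#\{t:\delta/(1+\gamma)<U_t\le\delta\},\qquad M(\delta)=\#\{k:\sigma_{k+1}\ne\sigma_k\}.$$
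The sequence $H_{\tau_k}$ is a nonnegative supermartingale. Summing Lemma 1(b) over $k$ therefore gives both
$$\mathbb E N(\delta)\le\frac{4\,\mathbb E M(\delta)}{\gamma\delta}\qquad\text{and}\qquad \mathbb E N(\delta)\le\frac{12\,\mathbb E H_{\tau_0}}{\gamma\delta\log(1/\delta)}. \tag{4}$$

### 4.2 Revisions of the Majority Ranking

Every revision reverses an adjacent pair, and by Lemma 1(a) each pair is unlikely ever to be reversed. The difficulty is that one revision can create many new adjacent pairs, for example by interleaving two halves of the ranking. We control this by also tracking distant pairs.

**Lemma 2.** *Let $\delta_*=1/(24\ell)$. If $\delta\le\delta_*$, then $\mathbb E M(\delta)\le4\delta n$.*

*Proof.* A *weighting* $w$ assigns to each ranking $\sigma$ numbers $w_\sigma(a,b)\ge0$ that vanish unless $a$ precedes $b$, and whose total $|w|$ does not depend on $\sigma$. Define the weight lost to reversals and the weight gained by
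$$L_w(\sigma,\sigma')=\sum_{(a,b):\ b\text{ precedes }a\text{ in }\sigma'}w_\sigma(a,b),\qquad G_w(\sigma,\sigma')=\sum_{(a,b)}\big(w_{\sigma'}(a,b)-w_\sigma(a,b)\big)_+ .$$

*Step 1: an accounting inequality.* We claim that for every finite $K$,
$$\mathbb E\sum_{k<K}L_w(\sigma_k,\sigma_{k+1})\le2\delta\Big(|w|+\mathbb E\sum_{k<K}G_w(\sigma_k,\sigma_{k+1})\Big). \tag{5}$$
Fix $(a,b)$, and define deposits $d_0=w_{\sigma_0}(a,b)$ and $d_j=(w_{\sigma_j}(a,b)-w_{\sigma_{j-1}}(a,b))_+$ for $j\ge1$. A loss resets the weight of $(a,b)$ to zero. So each loss is at most the sum of the deposits made since the previous loss, or since the start. The total loss of the pair is thus at most
$$\sum_{j<K}d_j\,1[\,b\text{ precedes }a\text{ in some }\sigma_i,\ i>j\,].$$
The deposit $d_j$ is known at time $\tau_j$, and vanishes unless $a$ precedes $b$ in $\sigma_j$. Applying Lemma 1(a) and summing over pairs proves (5).

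*Step 2: distant pairs.* Let $D(\sigma,\sigma')$ be the least number of single-instance moves that turn $\sigma$ into $\sigma'$. Take $w_\sigma(a,b)=1/d$ when $b$ lies $d$ places after $a$. Then
$$|w|\le n\ell,\qquad G_w\le3\ell D,\qquad D\le2L_w. \tag{6}$$
These weights, and estimates of this form, are due to Charikar and Krauthgamer (2006). The first bound is immediate, and we include proofs of the other two.

Since $G_w$ obeys the triangle inequality, it suffices to bound it for one move, of an instance $x$. The pairs containing $x$ have total new weight at most $2\ell$. Any other pair gains weight only if it straddled $x$. At most $d$ such pairs go from distance $d+1$ to distance $d$, and each gains $1/(d(d+1))$. These gains sum to at most $\ell$.

For the last bound, give the instances random distinct priorities. Delete $x$ if there is a $z$ such that the pair $\{x,z\}$ is reversed in $\sigma'$ and $z$ has the top priority in the $\sigma$-interval with endpoints $x,z$. A reversed pair at distance $d$ triggers a deletion with probability $2/(d+1)$. So at most $2L_w$ instances are deleted in expectation.

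Let $x,y$ be survivors, and let $z$ have the top priority in the interval that they span. Neither $x$ nor $y$ is reversed with $z$, so $x$ and $y$ are not reversed with each other. Hence it suffices to move the deleted instances, and (6) follows.

Put $S=\mathbb E\sum_{k<K}D(\sigma_k,\sigma_{k+1})$, which is finite. By (5) and (6),
$$S\le4\delta(n\ell+3\ell S)\le n/6+S/2,$$
and so $S\le n/3$.

*Step 3: adjacent pairs.* Take $v_\sigma(a,b)=1$ if $b$ immediately follows $a$, and $0$ otherwise. Then $|v|<n$ and $G_v\le3D$. Also $L_v(\sigma,\sigma')\ge1$ whenever $\sigma\ne\sigma'$. By (5), the expected number of revisions with $k<K$ is at most $2\delta(n+3S)\le4\delta n$. Let $K\to\infty$. ∎

By (4) and Lemma 2, $\mathbb E N(\delta)\le16n/\gamma$ for all $\delta\le\delta_*$. Since $\log(1+\gamma)\ge\gamma$, at most $\gamma^{-1}\log(n/\varepsilon)$ such bands cover $(\varepsilon/n,\delta_*]$. For every prior, therefore,
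$$\mathbb E\,\#\{t:\varepsilon/n<U_t\le\delta_*\}\le16\gamma^{-2}n\log(n/\varepsilon). \tag{7}$$
By (1) and (2), we also have
$$\mathbb E\,\#\{t:U_t>1/4\}\le4\gamma^{-2}n\log n. \tag{8}$$
In view of (3), only the times with $\delta_*<U_t\le1/4$ remain to be counted. For these we bound the entropy of a calm posterior.

### 4.3 Gaussian Process Priors

**Lemma 3.** *Suppose $f$ is log-concave and every pair has uncertainty at most $1/4$. Then $H(\pi)\le2n\log\ell+Cn$.*

*Proof.* We use three facts about a real log-concave variable $Y$ with mean $m$ and standard deviation $s>0$. We have $P(Y\le m)\ge1/e$, and the density is at most $1/s$ (Lovász and Vempala, 2007). The density is also unimodal, with a mode within $\sqrt3\,s$ of $m$ (Johnson and Rogers, 1951).

Let $Y=f_a-f_b$, with the pair ordered so that $P(Y<0)\le1/4$. We claim that $m>0$ and
$$\mathbb E|Y|\le10m,\qquad P(|Y|\le r)\le8r/m\quad\text{for all }r>0. \tag{9}$$
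This is clear if $s=0$. Otherwise $1/e>1/4$ forces $m>0$, and
$$m/s\ge P(0\le Y\le m)\ge1/e-1/4>1/9.$$
Hence $\mathbb E|Y|\le m+s\le10m$.

For the second bound we may assume $r\le m/8$, so it suffices to show that the density is at most $4/m$ on $(-\infty,m/4]$. This is immediate if $s\ge m/4$. If $s<m/4$, there is a mode above $m/2$. The density is then nondecreasing up to $m/2$, and the bound follows because its integral over $[m/4,m/2]$ is at most 1.

Now list the instances as $x_1,\dots,x_n$ in farthest-first order of their means (Gonzalez, 1985). That is, $x_k$ maximizes the distance $r_k$ from its mean to the nearest mean already listed. Let $y_k$ be the earlier instance that attains this distance. The means are distinct, so $r_k>0$. The $r_k$ are nonincreasing, so the means of $x_1,\dots,x_{k-1}$ are pairwise at least $r_k$ apart.

For $k\ge2$, let $Z_k$ be the number of earlier instances that $\pi$ places strictly between $x_k$ and $y_k$. The numbers $Z_k$ and the bits $1[x_k\succ y_k]$ determine $\pi$ by successive insertion.

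Let $\lambda>0$. By (9), $|f_{x_k}-f_{y_k}|>\lambda r_k$ with probability at most $10/\lambda$. By (9) and the separation of the means, the expected number of earlier $z\ne y_k$ with $|f_z-f_{y_k}|\le\lambda r_k$ is at most
$$2\sum_{j\le n}8\lambda/j\le16\lambda\ell.$$
Markov's inequality now gives $P(Z_k\ge\lambda^2\ell)\le26/\lambda$. Integrating this tail yields $\mathbb E\log(1+Z_k)\le\log\ell+C$.

Finally, $H(Z_k)\le2\,\mathbb E\log(1+Z_k)+1$, because $\sum_{j\ge1}j^{-2}<2$. Summing over $k$ proves the lemma. ∎

*Proof of Theorem 1.* Let $\tau$ be the first $1/4$-calm time. With exact answers, $P_\tau$ is the prior conditioned on an intersection of half-spaces. It is therefore log-concave, and Lemma 3 applies to it. By (2), with $g=h$ and $h(\delta_*)\ge\delta_*\log(1/\delta_*)$,
$$\mathbb E\,\#\{t:\delta_*<U_t\le1/4\}\le\frac{24\ell\,(2n\log\ell+Cn)}{\log(24\ell)}=O(n\log n).$$
Combine this with (3), (7) and (8). ∎

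### 4.4 Arbitrary Priors

Without log-concavity we use the following estimate, proved in Appendix A.

**Lemma 4.** *If a random ranking $\pi$ disagrees with a fixed ranking on each pair with probability at most $\delta$, then $H(\pi)\le Cn(1+\delta\log n)$.*

*Proof of Theorem 2.* Cover $(\delta_*,1/4]$ by the bands with upper ends $\delta=\frac14(1+\gamma)^{-i}>\delta_*$, $i\ge0$. Each upper end lies in a range $(2^{-j-1},2^{-j}]$ with $2\le j\le\log(24\ell)$, and each range contains at most $2/\gamma$ of them.

For such a $\delta$, apply Lemma 4 at the first $\delta$-calm time. The second bound in (4) gives
$$\mathbb E N(\delta)\le \frac{Cn(2^j+\log n)}{\gamma j}.$$
Therefore
$$\mathbb E\,\#\{t:\delta_*<U_t\le1/4\}\le\frac{Cn}{\gamma^2}\sum_{2\le j\le\log(24\ell)}\frac{2^j+\log n}j=O\Big(\frac{n\log n\,\log\log\log n}{\gamma^2}\Big).$$
Combine this with (3), (7) and (8). ∎

**Remark.** With exact answers, the maximization need only be approximate. Suppose the queried pair always has uncertainty $u\ge\kappa U_t$, where $0<\kappa\le1$. Then $h(u)\ge\kappa h(U_t)$ in the derivation of (2). In Lemma 1(b), $r\ge u\ge\kappa\delta/2$, since a contrary answer reverses the pair permanently. So for $\gamma=1$, Theorems 1 and 2 hold with an extra factor $1/\kappa$.

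## 5 A Hard Prior

We now build a prior that makes the rule confirm distant pairs before close ones, so that transitivity saves it no work.

*Proof of Theorem 3.* Put
$$m=\big\lfloor\min\{n/2,\ \tfrac18\log(n/\varepsilon)\}\big\rfloor\ge1,\qquad B=\lfloor n/(2m)\rfloor\ge n/(4m).$$
Form $B$ blocks of $2m$ instances. The blocks appear in a fixed order, followed by any leftover instances in a fixed order. The orders within the blocks are independent, with the following law.

Label a block $1,\dots,2m$ and give this *default* order weight 1. A *cross pair* is a pair $(x,y)$ with $x\le m<y$, and its length is $d=y-x$. Each cross pair has three *defects*, obtained from the default order as follows:

1. Move $x$ to just after $y$.
2. Move $y$ to just before $x$.
3. Move both to the boundary between the two halves, in the order $y,x$.

Each defect reverses exactly $d$ pairs, namely $(x,y)$ and $d-1$ shorter ones. Give it weight $\omega_d=4^{d-2m-1}$, add the weights of defects that coincide, and normalize.

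There are at most $j$ cross pairs of length $2m-j$. The defects thus have total weight at most $3\sum_{j\ge1}j4^{-j-1}=1/3$, and a block has the default order with probability at least $3/4$. Every ranking in the support has at most $n$ reversed pairs, so insertion sort makes at most $2n$ comparisons.

Before $T_\varepsilon$ we have $U_t>0$. Hence every query lies within a block, and the posterior remains a product over blocks. We claim that *in a block with the default order, the rule asks distinct cross pairs, longest first.*

Suppose this has held so far, and let $d$ be the greatest length of an unasked cross pair. The surviving defects are exactly those of the unasked cross pairs. The default order has probability above $1/2$, so the uncertainty of a pair is proportional to the surviving weight that reverses it. There are three cases besides the asked pairs, whose weight is zero.

- An unasked cross pair of length $d$ is reversed by weight $3\omega_d$.
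- A shorter cross pair $(x,y)$ is reversed only by type 1 defects moving $x$, type 2 defects moving $y$, and its own type 3 defect. Their weight is at most $(\frac43+\frac43+\frac14)\omega_d<3\omega_d$.
- A pair inside one half is reversed only by two types of defect, each moving its member farther from the boundary. Their weight is at most $\frac83\omega_d$.

This proves the claim.

At time $T_\varepsilon$, let $K$ be the number of blocks that have the default order and have received fewer than $m^2$ queries. In each of them the three defects of length 1 survive. No order of such a block has posterior probability above $(1+3\cdot16^{-m})^{-1}$. The definition of $T_\varepsilon$ gives
$$1+3K\,16^{-m}\le(1+3\cdot16^{-m})^K\le\frac1{1-\varepsilon}\le1+2\varepsilon .$$
Since $256^m\le n/\varepsilon$, it follows that
$$K\le\varepsilon16^m\le n16^{-m}\le n/(16m)\le B/4.$$
In expectation, at least $3B/4$ blocks have the default order. Hence
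$$\mathbb E\,T_\varepsilon\ge\frac{m^2B}2\ge\frac{nm}8\ge\frac n{128}\min\{n,\log(n/\varepsilon)\}.\qquad∎$$

## 6 Discussion

With exact answers and polynomially small error, the entropy criterion sorts in $O(n\log n)$ expected queries under every Gaussian process prior. Its cost has no dependence on the conditioning of the kernel.

We do not know whether the factor $\log\log\log n$ in Theorem 2 is necessary. The prior of Theorem 3 is not given by a Gaussian process, so a bound of $O(H(\pi)+n)$ remains possible for Gaussian priors. Our results do not cover probit noise of positive variance, or the error introduced by expectation propagation.

## A Proof of Lemma 4

Label the instances in the fixed order, and let $\pi(x)$ be the position of $x$. By appending instances that always come last, we may assume that $n$ is a power of two. This at most doubles $n$. We encode $\pi$ by a merge sort that keeps displaced instances in a separate list.

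For a dyadic interval $v=[a,b]$ of size $s$, call $x\in v$ *inner* if $\pi(a)\le\pi(x)\le\pi(b)$, and *outer* otherwise. Let $o_v$ be the number of outer instances, so that $\mathbb E\,o_v\le2\delta s$. Let $X_v$ consist of the list of inner instances and the list of outer instances, each sorted by $\pi$.

For $s\ge2$, let $v'=[a,c]$ and $v''=[c+1,b]$ be the halves of $v$. Call $v$ *sound* if
$$\pi(a)\le\pi(c)<\pi(c+1)\le\pi(b).$$
This fails with probability at most $3\delta$.

For singletons $X_v$ is constant, and the two lists at the root can be interleaved in at most $2^n$ ways. So
$$H(\pi)\le n+\sum_{v:\ s\ge2}H(X_v\mid X_{v'},X_{v''}).$$
Revealing $o_v$ and whether $v$ is sound costs at most $\log s+2$ bits, which is at most $4n$ bits over all $v$. Given these and $X_{v'},X_{v''}$, we bound the number of possible values of $X_v$ by $2^{b_v}$. Put
$$\varphi(o,s)=o\log(s/o)\in[0,s],\qquad \varphi(0,s)=0,\qquad \varphi_v=\varphi(o_v,s).$$

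*If $v$ is not sound,* the four lists can be interleaved in at most $4^s$ ways, and the outer instances chosen in at most $2^s$ ways. Take $b_v=3s$. Then
$$b_v+\varphi_v-\varphi_{v'}-\varphi_{v''}\le4s.$$

*If $v$ is sound,* the inner instances of both halves are inner in $v$, and those of $v'$ precede those of $v''$. Of the other $k=o_{v'}+o_{v''}$ instances, exactly $q=k-o_v$ become inner. There are at most $2^k$ ways to interleave the two outer lists, and at most $2^k$ ways to choose these $q$ instances. There are at most $\binom sq\le(es/q)^q$ ways to place them in the inner list. So we may take $b_v=4k+\varphi(q,s)$. Moreover,
$$\varphi(q,s)+\varphi_v\ \le\ \varphi(k,s)+k\ \le\ \varphi(o_{v'},s)+\varphi(o_{v''},s)+k\ =\ \varphi_{v'}+\varphi_{v''}+2k .$$
The first inequality holds because, for $k>0$, the left side equals $\varphi(k,s)+k\,h(q/k)$. Hence
$$b_v+\varphi_v-\varphi_{v'}-\varphi_{v''}\le6k.$$

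Combining the two cases,
$$\mathbb E[b_v+\varphi_v-\varphi_{v'}-\varphi_{v''}]\le3\delta\cdot4s+6\cdot2\delta s=24\delta s.$$
When we sum over $v$, the terms $\varphi$ telescope. They vanish at singletons and are nonnegative at the root. There are $\log n$ levels, each of total size $n$, so
$$H(\pi)\le5n+24\,\delta n\log n.\qquad∎$$

## References

Charikar, M. and R. Krauthgamer. Embedding the Ulam metric into $\ell_1$. *Theory of Computing*, 2:207–224, 2006.

Chu, W. and Z. Ghahramani. Extensions of Gaussian processes for ranking: semi-supervised and active learning. In S. Agarwal, C. Cortes, and R. Herbrich, editors, *Proceedings of the NIPS 2005 Workshop on Learning to Rank*, 2005.

Dasgupta, S. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems 17*, 2004.

Feige, U., P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018, 1994.

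Fredman, M. L. How good is the information theory bound in sorting? *Theoretical Computer Science*, 1(4):355–361, 1976.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

Gu, Y. and Y. Xu. Optimal bounds for noisy sorting. In *STOC*, 2023. arXiv:2302.12440.

Houlsby, N., F. Huszár, Z. Ghahramani, and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

Johnson, N. L. and C. A. Rogers. The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, 22(3):433–439, 1951.

Kahn, J. and M. Saks. Balancing poset extensions. *Order*, 1:113–126, 1984.

Li, R., P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *SODA*, 2020. arXiv:1906.11385.

Lovász, L. and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3):307–358, 2007.

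MacKay, D. J. C. Information-based objective functions for active data selection. *Neural Computation*, 4(4), 1992.

Maystre, L. and M. Grossglauser. Just sort it! A simple and effective approach to active preference learning. In *ICML*, 2017. arXiv:1502.05556.

Moran, S. and A. Yehudayoff. A note on average-case sorting. *Order*, 33:23–28, 2016.
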